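\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\Z{\mathbb Z}
\def\Pr{\mathbb P}
\def\E{\mathbb E}
\def\C{\mathcal C}
\def\K{\mathcal K}
\def\eps{\epsilon}

\begin{document}

\begin{center}
{\large\bf Multicritical points of every order for high-dimensional\\
lattice animals with spread-out power-law bonds}

\vspace{10pt}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
\noindent
Abstract branched polymers have a multicritical point of every order $m$, with a singularity $(z_c-z)^{1/m}$. Ambj\o rn, Makeenko and Zarembo predicted that lattice animals have them too. We prove this for rooted animals on $\Z^d$ with arrowed bonds, no preferred direction and real branching weights. The bonds are sufficiently spread out and have a power-law tail of any given exponent, and $d$ is large in terms of $m$ and that exponent. We obtain the singularity of the infinite-volume generating function along the real axis, and the scaling equation of state wherever it has a unique positive root. The negative weights are handled by a mapping on bootstrap percolation and an induction on scales. We also show that hard-sphere polymers in three dimensions, with suitable real activities, have the counting exponents $1+1/m$.
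\end{abstract}

\section{Introduction}

Branched polymers occur in the theory of macromolecules, in percolation, in random surfaces and in large $N$ vector and matrix models. If the embedding in space is ignored, the generating function of rooted polymers solves
\begin{equation}\label{abs}
G=z\sum_k g_kG^k ,
\end{equation}
where $g_k$ is the weight of a vertex with $k$ descendants. The generic singularity is a square root. If some weights are allowed to be negative, they can be tuned to give $(z_c-z)^{1/m}$ for any integer $m>2$, so that the susceptibility exponent is $1-1/m$ \cite{ADJ,BDG}. Ambj\o rn, Makeenko and Zarembo obtained this sequence from a supersymmetric matrix model. They predicted that it also exists for lattice animals, where a site cannot be occupied twice \cite{AMZ}.

For positive weights the square root is known to survive in high dimensions. This was proved with the lace expansion \cite{HS,FH}, and a different approach is given in \cite{DMPS}. These methods bound interacting branches by independent ones, which needs positivity. At a multicritical point the sum of the absolute values of the weights is exponentially larger than the sum itself. In low dimensions, Parisi--Sourlas reduction \cite{PS} is a theorem for hard spheres \cite{BI1,BI2}, where it has been used to find the generic exponents. We know of no earlier proof of the prediction for any $m>2$ on a lattice of finite dimension.

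Our model is the following. Let $P$ be the transition kernel of simple random walk on $\Z^d$. For $\beta>0$ and an integer $L$, let $\mu$ be the law on the integers $n>L$ with $\mu(n>t)=(L/t)^\beta$ for integers $t\ge L$. The bond weight is
\begin{equation}
D=\sum_n\mu(n)P^n .
\end{equation}
It has all the symmetries of the lattice and finite moments of every order below $2\beta$. In particular its variance is finite when $\beta>1$.

An \emph{animal} is a finite set $A\ni0$ of sites, with an ordered list of $k_x\le m$ bonds $x\to y\in A$ at each $x\in A$, such that every site of $A$ can be reached from $0$ along the arrows. Cycles, including repeated bonds and bonds $x\to x$, are allowed. For finite $\Lambda\ni 0$ put
\begin{equation}
G_\Lambda(z)=\sum_{A\subset\Lambda}z^{|A|}\prod_{x\in A}g_{k_x}\prod_{x\to y}D(y-x).
\end{equation}
We parametrise the branching weights by $c\in\mathbb R^{m-1}$:
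\begin{equation}\label{weights}
\sum_{k=0}^m g_k(1-u)^k=1-p(u),\qquad
p(u)=u-\sum_{j=1}^{m-1}c_ju^j-\frac{u^m}{2m}.
\end{equation}
With $u=1-G$ and $h=1-z$, eq.~\eqref{abs} reads $\sum_{j<m}c_ju^j+u^m/(2m)=h(1-p(u))$. Its $m$-th multicritical point is $c=0$, $z=1$. On the lattice the same scaling form holds, with renormalised couplings.

\begin{theorem}\label{main}
Let $m\ge2$ and $\beta>0$. For $d\ge d_0(m,\beta)$ and $L\ge L_0(m,\beta,d)$ there are a cube $\K\subset\mathbb R^{m-1}$ centred at $0$ and continuous functions $t_1,\dots,t_m$ on $\K$, with $t_m>0$, such that the following holds.

(a) For $c\in\K$ and $0\le z\le1$ the limit $G(z)=\lim_{\Lambda\uparrow\Z^d}G_\Lambda(z)$ exists. For small $z$ it is the absolutely convergent sum over all animals.

(b) The image of $(t_1,\dots,t_{m-1})$ contains a neighbourhood of $0$. At any $c$ where these $m-1$ functions vanish,
\begin{equation}
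1-G(z)\sim\Bigl(\frac{1-z}{t_m(c)}\Bigr)^{1/m}\qquad(z\uparrow1).
\end{equation}

(c) More generally, let $h\downarrow0$ and let $c$ vary so that $t_j(c)\,h^{j/m-1}\to\tau_j\in\mathbb R$ for $1\le j\le m$. If $\sum_j\tau_jx^j=1$ has exactly one positive root $x$, then $h^{-1/m}\bigl(1-G(1-h)\bigr)\to x$.
\end{theorem}

A much shorter argument gives a complement in three dimensions, for polymers of fixed size. These are the trees of touching hard spheres of \cite{BI2}, recalled in section~\ref{spheres}.

\begin{theorem}\label{three}
For every $m\ge2$ there are finitely many species of spheres in $\mathbb R^3$, with real activities that may be negative, such that the total weight of the polymers of $n$ spheres, modulo translations, is asymptotic to a positive multiple of $n^{-1-1/m}$. The diameters can be taken in any prescribed open interval.
\end{theorem}

Theorem~\ref{main} is proved without diagrams. We cut all bonds longer than a given scale and replace them by a mean field. At low density the resulting model has small clusters, so its equation of state is nearly polynomial. The equations of state of successive scales are so close in value that their Taylor coefficients converge, and a fixed point theorem then tunes the limits to zero. Adding bonds in order of length is an idea used for long-range percolation in \cite{Hut}. Tolerating a bounded number of bad regions at each scale is a standard device of multiscale analysis, going back to \cite{FS}.

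Section~\ref{map} maps the animals on a process with positive weights. Section~\ref{scales} defines the equation of state at one scale, and section~\ref{step} passes to the next scale. Theorem~\ref{main} is proved in section~\ref{crit} and Theorem~\ref{three} in section~\ref{spheres}. Section~\ref{disc} says what remains open.

\section{Mapping on a threshold process}\label{map}

Write $p(u)=\sum_j\psi_j\binom mj u^j(1-u)^{m-j}$. For $c=0$ one has $\psi_j=j/m$ for $j<m$ and $\psi_m=1-1/(2m)$. Hence $0=\psi_0<\psi_1<\dots<\psi_m<1$ for small $c$, which we assume.

Give the sites $x$ independent data as follows. There is a threshold $T_x\in\{1,\dots,m,\infty\}$ with $\Pr(T_x\le j)=\psi_j$. There is a uniform mark in $[0,1]$, and $x$ is a \emph{seed} if its mark is at most $h$. There are $m$ \emph{slots}, each with a length $n$ of law $\mu$ and a target of law $P^n(\cdot-x)$.

Initially the sites outside $\Lambda$ are active. A slot is \emph{on} if its target is active. A site $x\in\Lambda$ becomes active, permanently, if it is a seed or if at least $T_x$ of its slots are on. This is bootstrap percolation with random thresholds. The final active set does not depend on the order of the updates.

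\begin{lemma}\label{dual}
$G_\Lambda(1-h)$ is the probability that $0$ never becomes active.
\end{lemma}

For positive $g_k$ this is the equivalence of threshold and triggering models \cite{KKT}. A version with signed weights appears in \cite{Chen}. Dhar's treatment of directed animals \cite{Dhar} is in a similar spirit.

\begin{proof}
Fix the seeds and the targets. Replace $T_x$ by a subset $S$ of the slots of $x$, with weight $g_{|S|}/\binom m{|S|}$, and activate $x$ when a slot in $S$ is on. The weights sum to $1$. Let $\psi_j'$ be the weight of the event that $S$ meets a given set of $j$ slots. Averaging over sets that contain each slot with probability $u$, eq.~\eqref{weights} gives $\psi_j'=\psi_j$.

Run both processes in rounds. In each, the weight of a given sequence of active sets is the same product over sites of factors $\psi_j-\psi_i$ or $1-\psi_j$. So the two laws agree. In the second process $0$ stays inactive exactly when all sites reached from $0$ through chosen slots lie in $\Lambda$ and are not seeds. Summing over the data gives $G_\Lambda(1-h)$.
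\end{proof}

The active set decreases as $\Lambda$ grows, so $G$ exists. Exploring an animal site by site shows that the animals with $n$ sites have total absolute weight at most $(z\sum_k|g_k|)^n$. This proves Theorem~\ref{main}(a).

\subsection*{Cutting the long bonds}

Let $N\ge L$. A slot is \emph{short} if its length is at most $N$, and \emph{long} otherwise. It is long with probability $\kappa=(L/N)^\beta$. In the model with \emph{cut-off} $N$ a long slot has no target, but carries its own uniform mark. Given a \emph{field} $w:\Z^d\to[0,1]$, a long slot at $x$ is on if its mark is at most $w(x)$.

Let $\eta^\Lambda(w,h)$ be the indicator of the final active set. It increases with $w$ and $h$ and decreases with $\Lambda$. The \emph{cluster graph} joins each active $x\in\Lambda$ to the active targets of its short slots. The cluster $\C_x$ is the component of $x$, and is empty if $x$ is inactive. We shall often use that \emph{the sites of a cluster become active without help from any other site}.

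Now take $\bar N>N$ and put $\theta=(N/\bar N)^\beta$. Let $\hat D$ be the average of $P^n$ under $\mu$ conditioned on $N<n\le\bar N$.

\begin{lemma}\label{couple}
Let $\Lambda$ be finite. The configuration $\eta'$ with cut-off $\bar N$ and constant field $w'$, together with its cluster graph, can be built from the data of the model with cut-off $N$ so that:

(i) $\eta'=\eta^\Lambda\bigl(\theta w'+(1-\theta)\hat D\eta',\,h\bigr)$.

(ii) Let $w>0$ be a deterministic field. Condition on all the data, except that for long slots we record only whether they are on in the field $w$. Suppose that $\eta=\eta^\Lambda(w,h)$ satisfies
\begin{equation}\label{super}
\theta w'+(1-\theta)\hat D\eta\le w\quad\text{on }\Lambda .
\end{equation}
Then $\eta'\le\eta$, and the cluster graph of $\eta'$ is distributed as a subgraph of the following graph. Take the cluster graph of $\eta$. Independently for each long slot that is on at an active site $x$, add at most one \emph{link}, which goes to the active site $y$ with probability $(1-\theta)\hat D(y-x)/w(x)$.
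\end{lemma}

\begin{proof}
With cut-off $\bar N$, a slot at $x$ of length greater than $N$ is on from the start with probability $\theta w'$, and has target $y$ with probability $(1-\theta)\hat D(y-x)$. Activate the sites one at a time by a fixed rule, beginning with the finitely many relevant sites outside $\Lambda$. For each long slot reserve the interval $[0,\theta w']$. Whenever a site $y$ is activated, reserve the next interval of length $(1-\theta)\hat D(y-x)$. The slot turns on, with the corresponding target, when its mark is covered.

Each history has the correct probability: a slot that turns on contributes the length of its interval, and a slot that stays off contributes the uncovered length. The covered length increases to $\theta w'+(1-\theta)\hat D\eta'$, which gives (i).

Under \eqref{super}, induction shows that only sites of $\eta$ are activated and that the covered length never exceeds $w$. The marks that matter are conditionally uniform on $[0,w(x)]$. So the same count of histories applies with all lengths divided by $w(x)$. This is (ii).
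\end{proof}

\section{The equation of state at one scale}\label{scales}

Put $a=\lceil6\beta\rceil+8$. \emph{Level} $k\ge0$ is the model with cut-off $N=L^{Q^k}$. With it we associate
\begin{equation}
\begin{gathered}
M=N^a,\quad v=N^{-a},\quad R=N^{2a+1},\quad w_*=R^{-4m-6},\quad \delta=w_*^{m+1},\\
\ell=N^2/\delta,\qquad\rho=\ell^2,\qquad\eps=N^{-d/10}.
\end{gathered}
\end{equation}
A prime on one of these symbols refers to level $k+1$. The integer $Q=Q(m,\beta)$ is defined by $N'=\rho^{1000}$. Only $\eps$ depends on $d$. We take $d$ so large that $\eps$ is below each of the finitely many powers of $1/N'$, with exponents depending on $m$ and $\beta$ only, with which it is compared.

Constants $C$ may depend on $m,\beta,d$, but not on $k$, $c$ or $L$. The number $L$ is chosen last. Until the final step of section~\ref{crit}, $o(1)$ refers to $L\to\infty$, uniformly in $k$. A quantity is \emph{negligible} if it is $O(N^{-C})$ for every $C$. We write $B(x,r)$ for the cube of radius $r$ about $x$, and $B(r)=B(0,r)$. We use the standard bound $\max_xP^n(x)\le Cn^{-d/2}$.

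Call $y$ \emph{$s$-small} if its cluster in $\eta^{B(y,\ell)}(v,v)$ has at most $s$ sites and lies in $B(y,\ell/2)$. Suppose this holds, that $h\le v$, and that $w\le v$ on $B(y,\ell)$. Then the cluster of $y$ in $\eta^\Lambda(w,h)$ is a subset of that cluster, and is the same for all $\Lambda\supset B(y,\ell)$, including $\Z^d$.

Let $I$ be the largest integer with $2^Ia\le d/100$. For $0\le i\le I$ put
\[
s_i=N^{2^ia},\qquad\lambda_i=J^{\,i-I},
\]
where the integer $J$ is fixed after Lemma~\ref{conc}. Thus $s_0=M$. We call a level \emph{controlled} if
\begin{itemize}
\item[(A)] $\Pr(0\text{ is not $s_i$-small})\le e^{-\lambda_i\log^2N}$ for $0\le i\le I$;
\item[(B)] $\Pr\bigl(P^N\eta^{B(\ell)}(\omega,\delta/N)(0)>\omega-\delta\bigr)\le e^{-\log^2N}$ for every constant $\omega\in[w_*,1]$.
\end{itemize}
Condition (A) says that clusters are small at low density. Condition (B) says that no higher density can sustain itself. In the rest of this section the level is controlled.

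For $w\le v$ and $h\le v$ define
\[
U_x[w,h]=\Pr\bigl(x\text{ is $M$-small, and active in }\eta^{B(x,\ell)}(w,h)\bigr),
\]
and write $U(w,h)$ when $w$ is constant. Condition on everything except the values of those marks that are at most $v$. If $x$ is $M$-small, its state is an increasing function of at most $(m+1)M$ independent bits, with means $w(y)/v$ or $h/v$. Its expectation is affine in each mean, with first derivatives in $[0,1]$ and second derivatives in $[-1,1]$.

It follows that $U$ is a polynomial whose coefficients are continuous in $c$, that $U(0,0)=0$, and that
\begin{equation}\label{Ubounds}
0\le\partial_wU,\ \partial_hU\le R\ \text{ on }[0,v]^2,\qquad
|U|\le2\ \text{ for complex }|w|,|h|\le1/R .
\end{equation}
Taylor's formula also gives
\begin{equation}\label{taylor}
U_x[w,h]\le U(w(x),h)+\sum_yH(y)\Delta_y+\Bigl(R\max_{y\in B(MN)}|\Delta_y|\Bigr)^2,
\end{equation}
where $\Delta_y=w(x+y)-w(x)$. Here $H\ge0$ is the gradient at the constant field $w(x)$. It has the symmetries of the lattice, is supported in $B(MN)$, and has sum at most $R$.

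\begin{lemma}\label{conc}
Let $s=s_i$, and let $w\le v$ and $h\le v/2$ be deterministic. In $\eta^{B(2\ell)}(w,h)$, let $F_y\in[0,m^2s]$ be a function of $\C_y$ and of the numbers of long slots that are on at its sites. Then $X=\sum_yP^N(y)F_y$ satisfies
\[
\Pr\bigl(|X-\E X|>\eps/2\bigr)\le e^{-\nu\lambda_i\log^2N},
\]
where $\nu\in(0,1)$ depends on $m,\beta,d$ but not on $J$.
\end{lemma}

\begin{proof}
Let $X^x$ be the value of $X$ after the data of the site $x$ are resampled. Put $V=\sum_x\E'(X-X^x)^2$, where $\E'$ averages over the new data. The moment inequality of \cite[Theorem 2]{BBLM} gives $\|X-\E X\|_q\le C\sqrt q\,\|V\|_{q/2}^{1/2}$ for $q\ge2$.

Resampling $x$ changes $F_y$ only if $y$ lies in the old or the new cluster of $x$. If all sites of $B(N)$ are $s$-small before and after, this gives
\[
(X-X^x)^2\le Cs^3N^{-d/2}\sum_yP^N(y)\,{\bf 1}\bigl(y\in\C_x\cup\C_x^{\rm new}\bigr).
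\]
Let $\mathcal P_y$ be the set of $x$ that would belong to the cluster of $y$ if $x$ were made a seed. If $y\in\C_x^{\rm new}$, then either $x\in\mathcal P_y$ or a new target of $x$ lies in $\C_y$. The sum over $x$ of the $\E'$-expectation of the indicator is therefore at most $(m+1)|\C_y|+|\mathcal P_y|$.

When $h$ is raised to $v$, each site of $\mathcal P_y$ is a seed with conditional probability at least $v/2$, independently. All these seeds then belong to the cluster of $y$. Hence $\Pr(|\mathcal P_y|>8s/v)\le2\pi$, where $\pi=e^{-\lambda_i\log^2N}$.

The terms of $V$ in which smallness fails have expectation at most $N^C\pi$. By Markov's inequality, $V\le Cs^4v^{-1}N^{-d/2}\le N^{-2d/5}$ outside an event of probability $\pi^{1/3}$. Also $V\le N^{C_1}$ always, with $C_1$ independent of $J$. For $q=\nu\lambda_i\log N$ with $\nu$ small we get $\|V\|_{q/2}\le2N^{-2d/5}$. The probability in the lemma is then at most $(C\sqrt q\,N^{-d/10})^q\le N^{-q}$.
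\end{proof}

We now fix $J=\lceil8Q^2/\nu\rceil$. For $F=\eta$, the mean of $F_y$ is $U_y[w,h]$ up to a negligible error. The next lemma says that restoring long bonds amounts to solving a mean-field equation.

\begin{lemma}\label{compare}
Let $N<\bar N\le N^C$, $h\le\delta/N$ and $\theta w'\le\delta/4$. Let $u$ be the limit as $\Lambda\uparrow\Z^d$ of the density of active sites with cut-off $\bar N$ and field $w'$. Put $f(\omega)=\theta w'+(1-\theta)U(\omega,h)$. Suppose that $0\le\omega_-\le\omega_+\le w_*$ and
\[
f(\omega)\ge\omega+2\eps\ \text{ on }[0,\omega_-),\qquad f(\omega)\le\omega-2\eps\ \text{ on }[\omega_+,w_*].
\]
Then $U(\omega_-,h)-2\eps\le u\le U(\omega_+,h)+2\eps$.
\end{lemma}

\begin{proof}
By Lemma~\ref{couple}(i), $\eta'=\eta^\Lambda(w,h)$ with $w=\theta w'+(1-\theta)\hat D\eta'$. Note that $\hat D$ is a convolution of $P^N$ with a probability kernel of range at most $\bar N$.

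Suppose that $w\le\omega$ on a cube, with $\omega\ge\omega_+$. At distance $2\ell$ inside it, $P^N\eta'$ is at most $\omega-\delta$ if $\omega>w_*$, by (B). It is at most $U(\omega,h)+\eps$ if $\omega\le w_*$, by Lemma~\ref{conc}. In both cases $w\le\omega-\eps$ at a further distance $\bar N$. Starting from $\omega=1$ we reach $\omega_+$ in at most $1+1/\eps$ steps.

Suppose instead that $w\ge\omega$ on a cube, with $\omega\le\omega_-$. The small clusters of the constant field $\omega$ need no outside help, so they are active in $\eta'$. Thus $P^N\eta'\ge U(\omega,h)-\eps$ at distance $2\ell$ inside the cube. If $\omega<\omega_-$, then $w\ge\omega+\eps$ further inside. Starting from $0$ we reach $\omega_-$.

We have used (A), (B) and Lemma~\ref{conc} at $N^C$ sites and for $N^C$ deterministic values of $\omega$. So $U(\omega_-,h)-\eps\le P^N\eta'(0)\le U(\omega_+,h)+\eps$ with negligible probability of failure, for all large $\Lambda$. Take expectations.
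\end{proof}

Suppose that $\partial_wU(0,0)\in[\frac12,2]$. By \eqref{Ubounds} and Rouch\'e's theorem, for $|u|,|h|\le R^{-4}$ the equation $U(w,h)=u$ has a unique solution $W(u,h)$ with $|W|<R^{-5/2}$, and $W$ is analytic. Define
\begin{equation}\label{Gamma}
\Gamma(u,h)=\kappa\,\bigl(W(u,h)-u\bigr).
\end{equation}
We shall see that the factor $\kappa$ makes $\Gamma$ almost independent of the level. By Cauchy's estimates, for $|u|,|h|\le4w_*$,
\begin{equation}\label{expand}
\Gamma(u,h)=\sum_{j=1}^m\Gamma_ju^j-\Gamma_0h+O\bigl(R^{-2}(|u|^m+|h|)\bigr),
\end{equation}
where $\Gamma_0,\dots,\Gamma_m$ are Taylor coefficients.

Call a controlled level \emph{tuned} if $\partial_wU(0,0)\in[\frac12,2]$, $\Gamma_m\ge1/(3m)$, and $|\Gamma_j|\le\delta'$ for $1\le j<m$. For $0\le w\le w_*$ the number $u=U(w,0)$ lies in $[w/3,3w]$ and satisfies $w-u=\Gamma(u,0)/\kappa$. Since $N^{-\beta}\le\kappa\le1$, a tuned level obeys
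\begin{equation}\label{tuned}
U(w,h)\le w-w^m/C+R(h+\delta'),\qquad0\le w\le w_*,\ \ 0\le h\le v .
\end{equation}

\section{From one scale to the next}\label{step}

\begin{lemma}\label{induct}
If level $k$ is tuned, then level $k+1$ is controlled.
\end{lemma}

The proof occupies this section. We use Lemma~\ref{couple} with $\bar N=N'$ and $\Lambda=B(\ell')$, so that $N'^{-\beta}\le\theta=o(1)$. There are two cases, one for each condition to be proved:
\begin{align*}
&\text{case A:}&& w'=h=v',&&\bar w=N'^{\,\beta+1}v';\\
&\text{case B:}&& w'\in[w_*',1],\ \ h=\delta'/N',&&\bar w=w'.
\end{align*}
In both cases $\bar w\ge w_*'$ and $h\le\delta/N$. Fix $s=s_i$, to be chosen below. We construct a field $w$ that satisfies \eqref{super} and is close to $\bar w$ away from the boundary and from a few defects.

\subsection*{Defects}

With $|x|$ the Euclidean norm, put
\[
r(x)=\sqrt{\rho^2+|x|^2},\qquad\varphi=2(\rho/r)^{d/2},\qquad\varphi^+=\varphi+\varphi/r^2 .
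\]
The derivatives of $\varphi$ of order $j\le3$ are $O(\varphi/r^j)$. Its Laplacian is at most $-\frac d2(\frac d2-2)\varphi/r^2$. By Taylor's formula $P\varphi^+\le\varphi$, and therefore
\begin{equation}\label{harm}
P^n\varphi^+\le\varphi\quad\text{for all }n\ge1 .
\end{equation}
The set $\{\varphi>t\}$ has at most $C\rho^dt^{-2}$ sites.

For at most $J$ points $x_j\in\Lambda$, let $\varphi_j,\varphi_j^+,r_j$ be the translates centred at $x_j$, and consider
\begin{equation}\label{field}
w=\min\Bigl(1,\ b+\sum_j\varphi_j\Bigr),\qquad
b(x)=\bar w+8\max\bigl(0,\ |x|_\infty/\ell'-\tfrac34\bigr).
\end{equation}
There are at most $N^C$ such fields. Each varies by less than $\delta/4$ on any cube of radius $2\ell$.

In case A we need four statistics of a cluster. For active $y$ let $\iota_y$ be the number of long slots that are on at $y$, and let $K_y=\sum_{x\in\C_y}\iota_x$. The statistics are
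\begin{equation}\label{stats}
K_y,\qquad\iota_y|\C_y|,\qquad|\C_y|,\qquad\iota_y(K_y-1),
\end{equation}
each set to $0$ if $y$ is inactive or $|\C_y|>s$. Put $\bar w_+=(1+\theta/10)\bar w$.

Call $y$ \emph{good} if the following hold.
\begin{enumerate}
\item All sites of $B(y,N)$ are $s$-small.
\item $P^N\eta^{B(y,\ell)}(\omega,\delta/N)(y)\le\omega-\delta$ for all $\omega$ in a fixed grid of mesh at most $\delta/4$, with $O(1/\delta)$ points, running from $w_*$ to $1$.
\item The deviation in Lemma~\ref{conc}, centred at $y$, is at most $\eps/2$ for $F=\eta$ and every field $\min(w,v)$ with $w$ of the form \eqref{field}. In case A the same holds for the statistics \eqref{stats} in the constant field $\bar w_+$.
\end{enumerate}
Goodness depends only on the data in $B(y,2\ell)$. It fails with probability at most $N^Ce^{-\nu\lambda_i\log^2N}$.

Let $\{x_j\}$ be a maximal set of bad sites of $\Lambda$ at mutual sup-distance greater than $4\ell$. We call these the \emph{defects}. By independence, the probability that there are at least $n$ of them is at most $\exp(-\frac14n\nu\lambda_i\log^2N)$. By the choice of $J$,
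\begin{equation}\label{defects}
\begin{aligned}
\Pr(\text{there is a defect})&\le e^{-2\lambda_i\log^2N'}&&\text{if }s=s_{i+1},\\
\Pr(\text{more than $J$ defects})&\le e^{-2\log^2N'}&&\text{if }s=s_I .
\end{aligned}
\end{equation}
Assume from now on that there are at most $J$ defects. Let $w$ be their field \eqref{field}, and $\eta=\eta^\Lambda(w,h)$.

\subsection*{The barrier}

We claim that whenever $B(y,2\ell)\subset\Lambda$,
\begin{equation}\label{barrier}
P^N\eta(y)\le P^N\Bigl(b+\sum_j\varphi_j^+\Bigr)(y)+Rh-4\delta' .
\end{equation}

If $y$ is bad, it is within $4\ell$ of a defect. Then $\sum_j\varphi_j\ge\frac32$ on $B(y,N)$, and the right side exceeds $1$.

If $y$ is good and $w$ reaches $w_*$ on $B(y,2\ell)$, round its maximum on this cube up to the grid. Property 2 gives $P^N\eta(y)\le\min_{B(y,2\ell)}w-\delta/2$, which is enough.

Finally, let $y$ be good and $w<w_*$ on $B(y,2\ell)$. By property 3, $P^N\eta(y)$ is at most $\eps$ plus the $P^N$-average of $U_x[w,h]$. We bound the latter by \eqref{taylor}, expanding each $\varphi_j$ to second order. The first-order term vanishes by the symmetry of $H$. The second-order term is a non-negative multiple of the Laplacian of $\varphi_j$, so it is not positive. Since $MN\le R$, what remains is at most
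\[
CR^4\Bigl(\frac1{\ell'}+\sum_j\frac{\varphi_j}{r_j^3}+\sum_j\frac{\varphi_j^2}{r_j^2}\Bigr)\le\delta'+\sum_j\frac{\varphi_j}{r_j^2},
\]
where we used $r_j\ge\rho$ and $\varphi_j\le w_*$. Since $w(x)\ge w_*'$, eq.~\eqref{tuned} gives $U(w(x),h)\le w(x)+Rh-6\delta'$. This proves \eqref{barrier}.

Where $w(x)=1$, condition \eqref{super} is trivial. If $w(x)<1$, then $x\in B(7\ell'/8)$. For $N<n\le N'$ we apply $P^{n-N}$ to \eqref{barrier}, and use \eqref{harm} and $8N'/\ell'\le\delta'$. This gives
\[
\hat D\eta(x)\le w(x)+Rh-3\delta'.
\]
Hence \eqref{super} holds: in case A because $\theta\bar w\ge N'v'$, and in case B because $w\ge w'$ and $Rh\le\delta'$. In particular $\eta'\le\eta$.

We can now finish case B. Take $s=s_I$. Splitting according to whether $\varphi_j>\delta'^2$,
\[
P^{N'}\varphi_j^+(0)\le2\delta'^2+C\rho^d\delta'^{-4}N'^{-d/2}\le3\delta'^2 .
\]
So \eqref{barrier} gives $P^{N'}\eta'(0)\le w'-\delta'$. With \eqref{defects} this proves (B) at level $k+1$.

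\subsection*{The clusters}

We turn to case A. Let $Z$ be the set of sites within sup-distance $3\ell$ of a site where some $\varphi_j>v'$. It is a union of at most $J$ sets of diameter at most $N'$, and $|Z|\le C\rho^dN'^{2a}$. Put $\Omega=B(\ell'/2)\setminus Z$. Within distance $3\ell$ of $\Omega$ all sites are good and $w\le\bar w_+$.

Call a cluster of $\eta$ \emph{regular} if it meets $\Omega$. It then has at most $s$ sites and diameter at most $\ell$. Let $\mathcal R$ be the union of the regular clusters. On $\mathcal R$ the statistics \eqref{stats} are bounded by their values in the constant field $\bar w_+$.

We compute the means in that field. Up to negligible errors we may work on $\Z^d$ and assume that the origin is $M$-small.
\begin{itemize}
\item By \eqref{tuned}, the origin is active with probability at most $(1+\theta/5)\bar w$.
\item At most $mM$ long slots can contribute to $K_0$, and each is on with probability $\bar w_+/v$. Hence $\E K_0(K_0-1)\le R^2\bar w^2=o(\theta\bar w)$.
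\item $K_0\le\eta_0+K_0(K_0-1)$ and $\iota_0\le K_0$.
\item By translation invariance, $\E\,\iota_0|\C_0|=\E K_0$.
\end{itemize}
Property 3, and the fact that $P^N$ is a factor of $\hat D$, now give at every site
\begin{equation}\label{four}
\begin{aligned}
\hat D(K{\bf1}_{\mathcal R})&\le(1+\theta/2)\bar w,&\hat D(\iota|\C|{\bf1}_{\mathcal R})&\le(1+\theta/2)\bar w,\\
\hat D(|\C|{\bf1}_{\mathcal R})&\le2M\bar w,&\hat D(\iota(K-1){\bf1}_{\mathcal R})&\le2R^2\bar w^2 .
\end{aligned}
\end{equation}

The field $w$ is random, whereas Lemma~\ref{couple}(ii) needs a deterministic one. So fix one of the $N^C$ possible sets $\{x_j\}$, with its $w$, $Z$ and $\Omega$. Let $\mathcal E$ be the event that \eqref{super} and \eqref{four} hold and that regular clusters have at most $s$ sites and diameter at most $\ell$. This event is determined by the conditioning in Lemma~\ref{couple}(ii). We have shown that it occurs for the actual set of defects. It is therefore enough to obtain bounds on $\mathcal E$ that survive a union over $N^C$ choices.

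On $\mathcal E$, a slot at $x$ links to $y$ with probability at most $(1-\theta)\hat D(y-x)/\bar w$. Consider self-avoiding paths of regular clusters, joined by links from distinct slots, which may be traversed in either direction. The weight of a path is the probability that its links are present.

Let $A_n$ be the largest total weight of the $n$-step paths that leave through a given slot. Let $B_n$ be the same for paths that leave backwards along a link into a given site. Put $A_0=B_0=1$. A backward step uses up one slot of the cluster that it enters. Hence \eqref{four} gives
\[
A_{n+1}\le(1-\theta/2)A_n+2MB_n,\qquad B_{n+1}\le2R^2\bar w\,A_n+(1-\theta/2)B_n .
\]
Since $MR^2\bar w=o(\theta^2)$, the combination $A_n+8M\theta^{-1}B_n$ contracts by a factor $1-\theta/4$ at each step. So the $n$-step paths from a given regular cluster have total weight at most $CsM\theta^{-1}(1-\theta/4)^n$. With $n_0=\lceil N'^{\,\beta+1}\rceil$, the probability that a path of $n_0$ steps is present anywhere is at most $e^{-N'/5}$.

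Let $Y$ be the number of sites reached from a given regular cluster by paths of fewer than $n_0$ steps. We bound its moments by a tree-graph argument, as in \cite{AN}. Any $q$ such sites can be joined to the starting cluster by a tree, built by attaching $q$ paths in turn. Each path starts at one of at most $qn_0$ earlier clusters. The sum over that path and its final site is at most $\chi=Cs^2M\theta^{-2}$. Distinct slots are independent, so $\E Y^q\le(qn_0\chi)^q$. With $q=N'$ we get $Y\le eqn_0\chi\le s^2N'^{a/2}$, except with probability $e^{-N'}$.

Take the union over the starting cluster and over $\{x_j\}$. Outside an event of probability $e^{-N'/6}$, every connected part of the cluster graph of $\eta'$ that lies in $\Omega$ has diameter at most $2n_0N'$ and at most $s^2N'^{a/2}$ sites. We may also assume that this graph has degrees at most $N'$ in $\Lambda$. Indeed, the number of slots aimed at a site is a sum of independent indicators with mean at most $m$.

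A path from $0$ that leaves $B(\ell'/2)$ can be cut at its last visits to the pieces of $Z$. This bounds its displacement by $(J+1)(2n_0+3)N'<\ell'/2$, so there is no such path. Thus the cluster $\C'$ of $0$ in $\eta'$ lies in $B(\ell'/2)$. Removing $Z$ breaks it into at most $1+N'|Z|$ parts, and so
\begin{equation}
|\C'|\le|Z|+(1+N'|Z|)\,s^2N'^{a/2}.
\end{equation}

For $i<I$ take $s=s_{i+1}$. If there is no defect, then $Z$ is empty and $|\C'|\le s_{i+1}^2N'^{a/2}\le s_i'$. For $i=I$ take $s=s_I$ and allow $J$ defects. Since $s^2\le\rho^d=N'^{d/1000}$, we get $|\C'|\le N'^{\,3a+d/500}\le N'^{d/200}\le s_I'$. With \eqref{defects} this proves (A) at level $k+1$, and with it Lemma~\ref{induct}.

\section{Critical behaviour and scaling limit}\label{crit}

We now display the level in the notation: $\Gamma^{(k)}_j$ and $\delta_k$.

\begin{lemma}\label{flow}
If level $k$ is tuned, then the polynomial $U'$ of level $k+1$ has $\partial_wU'(0,0)\in[\frac12,2]$, and
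\[
\bigl|\Gamma^{(k+1)}_j-\Gamma^{(k)}_j\bigr|\le\delta_{k+1}^{5m},\qquad0\le j\le m .
\]
\end{lemma}

\begin{proof}
Take $\bar N=N'$ in Lemma~\ref{compare}, and $\bar w$ as in case A. Let $|w'|,|h|\le v'$ be complex. The bound on $\Gamma_1$ gives $|\partial_wU(0,0)-1|\le2\delta'/\kappa=o(\theta)$. By \eqref{Ubounds}, the function $\omega-f(\omega)$ has derivative $\theta(1+o(1))$ on $|\omega|\le\bar w$, and its value at $0$ is $o(\theta\bar w)$. It therefore has a unique zero $\omega_0(w',h)$ in this disc. The zero is analytic in $(w',h)$ and is $o(\bar w)$. Put $\hat U(w',h)=U(\omega_0,h)$.

For $w',h\in[0,v']$ we have $\omega_0\ge0$. By \eqref{tuned}, $\omega-f(\omega)\ge\theta\bar w/2$ on $[\bar w,w_*]$. So Lemma~\ref{compare} applies with $\omega_\pm=\max(0,\omega_0\pm4\eps/\theta)$. Level $k+1$ is controlled by Lemma~\ref{induct}, so its density differs negligibly from $U'$. Hence
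\[
|U'-\hat U|\le R'\eps\quad\text{on }[0,v']^2 .
\]

Both functions are bounded by $2$ on the complex polydisc of radius $1/R'$. Put $t=\eps^{1/(m+1)}$. On $[0,t]^2$ the Taylor polynomial of degree $m$ of $U'-\hat U$ is then at most $CR'^{\,m+1}\eps$ in absolute value. By equivalence of norms on polynomials of degree $m$, its coefficients are at most $CR'^{\,m+1}t$.

Let $\hat W(u,h)$ be the inverse of $\hat U$ in its first variable. From $\omega_0=\theta w'+(1-\theta)\hat U$ we get $W-u=\theta(\hat W-u)$. Since $\kappa'=\theta\kappa$, this says
\[
\kappa'\,(\hat W-u)=\Gamma^{(k)} .
\]
In particular $\partial_w\hat U(0,0)=1/(1+\Gamma_1^{(k)}/\kappa')=1+o(1)$, and the same holds for $U'$. The Taylor coefficients of an inverse function, up to order $m$, are fixed polynomials in those of the function and in the reciprocal of its first derivative. So the coefficients of $\Gamma^{(k+1)}$ and $\Gamma^{(k)}$ up to that order differ by at most $R'^{\,C(m)}t$. This is below $\delta'^{\,5m}$ for large $d$.
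\end{proof}

\subsection*{Tuning the weights}

Let $\K=[-\delta_0,\delta_0]^{m-1}$. At level $0$ all slots are long. The sites are independent and the clusters are single sites, so (A) is trivial, and $U=h+(1-h)p(w)$. For $c\in\K$, $h=\delta/N$ and $\omega\in[w_*,1]$ we have $h+p(\omega)\le\omega-2\delta$. Hoeffding's inequality then gives (B). Inverting $p$, we find
\[
\Gamma^{(0)}_j=c_j+O(\delta_0^2)\ \ (1\le j<m),\qquad
\Gamma_m^{(0)}=\tfrac1{2m}+O(\delta_0),\qquad\Gamma_0^{(0)}=1+O(\delta_0).
\]

Put $\K_{-1}=\K$, and let $\K_k$ be the set of $c\in\K_{k-1}$ with $|\Gamma_j^{(k)}|\le\delta_{k+1}$ for $1\le j<m$. By induction, using Lemmas~\ref{induct} and \ref{flow}, these sets are well defined and closed. Level $k$ is controlled on $\K_{k-1}$, with continuous coefficients $\Gamma_j^{(k)}$, and is tuned on $\K_k$.

By Tietze's theorem, extend each difference $\Gamma_j^{(k+1)}-\Gamma_j^{(k)}$ from $\K_k$ to a continuous function on $\K$ with the same bound $\delta_{k+1}^{5m}$. Let $\Gamma_j^\infty$ be $\Gamma_j^{(0)}$ plus the sum of these extensions, and define
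\[
t_j=\Gamma_j^\infty/\Gamma_0^\infty,\qquad1\le j\le m .
\]
These functions are continuous, $t_m=\frac1{2m}+O(\delta_0)$, and $t_j=c_j+O(\delta_0^2)$ for $j<m$. If $|y|_\infty\le\delta_0/2$, the map $c\mapsto c-(t_1,\dots,t_{m-1})(c)+y$ sends $\K$ to itself. By Brouwer's theorem it has a fixed point. So the image of $(t_1,\dots,t_{m-1})$ contains a neighbourhood of $0$.

For $c\in\K_{k-1}$ we have $|\Gamma_j^{(k)}-\Gamma_j^\infty|\le2\delta_{k+1}^{5m}$. Induction over the levels below $k$ then shows that
\begin{equation}\label{inside}
\max_{j<m}|t_j(c)|\le\delta_k/4\quad\Longrightarrow\quad c\in\K_{k-1}.
\end{equation}

\subsection*{End of the proof of Theorem~\ref{main}}

It remains to prove (c), since the asymptotic formula in (b) is its special case $\tau_1=\dots=\tau_{m-1}=0$. Now $L$ is fixed and $o(1)$ refers to $h\to0$.

Choose $k$ with $\delta_{k+1}^{2m}<h\le\delta_k^{2m}$, so that $k\to\infty$. For $j<m$ we have $t_j=O(h^{1/m})=O(\delta_k^2)$. By \eqref{inside}, $c\in\K_{k-1}$ for small $h$. So level $k$ is controlled and $|\Gamma_j^{(k)}-\Gamma_j^\infty|\le h^2$. Also $\eps\le h^2$. By \eqref{expand}, uniformly for $0\le yh^{1/m}\le4w_*$,
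\begin{equation}\label{scaling}
\frac{\Gamma^{(k)}(yh^{1/m},h)}{\Gamma_0^\infty\,h}=\sum_{j=1}^m\tau_jy^j-1+o(1+y^m).
\end{equation}

Fix $0<\zeta<x$. Since $x$ is the only positive root and $\tau_m>0$, the right side of \eqref{scaling} is eventually below a negative constant for $y\le x-\zeta$, and above a positive constant for $y\ge x+\zeta$.

The function $U(\cdot,h)$ is increasing, with $U(0,h)\le Rh=o(h^{1/m})$ and $w_*/3\le U(w_*,h)\le4w_*$. So there are $\omega_\pm\in(0,w_*)$ with $U(\omega_\pm,h)=(x\pm\zeta)h^{1/m}$. By \eqref{Gamma},
\[
\omega-U(\omega,h)=\Gamma^{(k)}\bigl(U(\omega,h),h\bigr)/\kappa .
\]
For small $h$ this is below $-3\eps$ on $[0,\omega_-]$ and above $3\eps$ on $[\omega_+,w_*]$.

Take $\bar N=N^{1+\lceil d/\beta\rceil}$. Then $\theta\le\eps$, so $|f-U|\le\eps$ and Lemma~\ref{compare} applies both for $w'=0$ and for $w'=1$. The process without cut-off lies between these two models. By Lemma~\ref{dual},
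\[
(x-\zeta)h^{1/m}-2\eps\le1-G(1-h)\le(x+\zeta)h^{1/m}+2\eps .
\]
Let $h\to0$ and then $\zeta\to0$. \hfill$\square$

\section{Hard spheres in three dimensions}\label{spheres}

Take spheres of diameters $\sigma_i$ and activities $za_i/2\pi$, and put $\sigma_{ij}=(\sigma_i+\sigma_j)/2$. A polymer is a tree of non-overlapping labelled spheres in which neighbours touch. A bond between centres $y,y'$ of species $i,j$ has measure $\sigma_{ij}^{-1}\delta(|y-y'|-\sigma_{ij})$, with $\delta$ now Dirac's function. Let $Z_{\rm BP}(z)$ be the sum over polymers modulo translations, with a factor $1/n!$ for $n$ spheres.

Brydges and Imbrie proved that, wherever this series converges absolutely, $-2\pi Z_{\rm BP}(z)$ is the pressure of hard rods on the line with lengths $\sigma_i$ and activities $-za_i$ \cite[eq.~(A.5)]{BI2}. For small activities $\zeta_i$ the pressure $\Pi$ of hard rods solves $\Pi=\sum_i\zeta_ie^{-\sigma_i\Pi}$, as one sees by a Laplace transform in the length of the container. Hence $q=2\pi Z_{\rm BP}$ satisfies
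\begin{equation}
q=zF(q),\qquad F(q)=\sum_ia_ie^{\sigma_iq}.
\end{equation}
This has the form \eqref{abs}, but for \emph{unrooted} polymers.

\begin{proof}[Proof of Theorem~\ref{three}]
The function $F_0(q)=q/(1-(1-q)^m)$ is holomorphic near the convex sector
\[
S=\{1-re^{i\vartheta}:\ 0\le r\le2,\ |\vartheta|\le\pi/m\}.
\]
Fix $\sigma$ in the prescribed interval. By Runge's theorem, $F_0$ is a uniform limit near $S$ of real polynomials times $e^{\sigma q}$. Taking finite differences in $\sigma$, it is also a uniform limit of real sums $F$ of the required form.

Adding small multiples of $m+1$ fixed exponentials, we can make $F-F_0$ vanish to order $m+1$ at $q=1$, because their Wronskian is not zero. By the maximum principle, $|F-F_0|\le\zeta|1-q|^{m+1}$ on $S$, with $\zeta$ as small as we like.

On the two straight sides of $S$ we have $F_0/q=1/(1+r^m)$. On the arc, $|F_0/q|\le1/(2^m-1)$. So for small $\zeta$ we have $|F/q|<1$ on $\partial S\setminus\{1\}$, and $F/q=1-r^m+O(r^{m+1})$ on the sides. Lagrange inversion and Laplace's method give
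\[
[z^n]\,q=\frac1{2\pi in}\oint_{\partial S}\Bigl(\frac{F(q)}q\Bigr)^ndq
\sim\frac{\sin(\pi/m)}{\pi}\,n^{-1-1/m}\int_0^\infty e^{-r^m}dr .\qedhere
\]
\end{proof}

\section{Discussion}\label{disc}

Each multicritical point of abstract branched polymers is realised by lattice animals with power-law bonds in sufficiently high dimension. No coupling other than the branching weights has to be adjusted. In three dimensions hard spheres also give an infinite sequence of exponents. There the unrooted counting exponent is $1+1/m$, one less than the abstract value $2+1/m$.

By Lemma~\ref{dual}, Theorem~\ref{main} is also a statement about a probability model. Bootstrap percolation with tuned random thresholds, on the random graph defined by the slots, has a final density proportional to $h^{1/m}$. The case $m=3$ is a tricritical point of the kind predicted for cooperative epidemics by field theory \cite{JMS}.

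The prediction of \cite{AMZ} is not settled in every form. Our proof uses rare long bonds to separate the scales. It allows any prescribed number of finite moments, but it does not cover nearest-neighbour bonds. The dimension $d_0$ is very large and surely far from optimal. Cycles carry the same weight as other bonds, so lattice trees are not included. Finally, we control $G$ only for real $z$. We have not shown that it is analytic on all of $[0,1)$. For the lattice model we have not obtained asymptotics at fixed size, nor the predicted internal dimension $m/(m-1)$.

\end{document}
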